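# Decoy modules: a sharp worst-case limit for shared-neighbor similarity measures between two genes

Claude

*Autonomous unpublished manuscript*

## Summary

Shared-neighbor measures, such as the correlation of correlations (*CCor*) of Hu and Zhao, score two genes by comparing their correlations with the rest of the genome. We determine how far such measures can improve on Pearson correlation when the blocks of the correlation matrix need not be constant.

Consider $n$ Gaussian samples on $p$ genes in $M$ modules of comparable size. Correlations are at most $\delta$ in absolute value between modules and lie in $[\gamma\delta,M^2\delta]$ within modules, where $\gamma>1$ is fixed. Let $\delta\to0$, with $p\ge1/\delta$ polynomial in $1/\delta$, $M\to\infty$, $M=p^{o(1)}$ and $\delta^{-3/2}\le n=O(\delta^{-2})$. For measures that read a bounded number of prespecified rows of the sample correlation matrix, there is a sharp threshold at
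$$\log M\cdot\log\frac{\log p}{n\delta^2}=\operatorname{arccosh}(\gamma)\log p .$$
Above it, we construct a random correlation matrix on which no such measure has an asymptotically larger mean AUC than Pearson correlation. Below it, a measure built from Chebyshev polynomials has AUC tending to one uniformly. A semidefinite program that reads the entire matrix succeeds on both sides. Both procedures treat the class parameters as known.

**Keywords:** similarity measure; co-expression; gene module; minimax lower bound; moment matching; Chebyshev polynomial; topological overlap measure

## 1. Introduction

Gene modules are usually found by scoring every pair of genes and clustering the scores. The simplest score is the Pearson correlation (*PCor*). It needs of order $\delta^{-2}$ samples to resolve a difference $\delta$ between two correlations. Because genes far outnumber samples, it is natural to try to reduce this requirement by using the other genes.

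The topological overlap measure (*TOM*; Zhang and Horvath, 2005) does so by counting shared neighbors. Hu and Zhao (2016) proposed *CCor*, the correlation between the two genes' rows of the sample correlation matrix, and a thresholded, weighted variant, *mCCor*. Their modules are groups whose internal correlations exceed their external ones. They gave a concentration inequality for a Gaussian approximation to *CCor* and found a clear advantage over *PCor* on matrices with constant blocks. They left open the best choice of threshold and weights.

The closest minimax theory is that of Bunea et al. (2020). For constant blocks of size $m$, they show that the smallest gap permitting exact recovery has order $\sqrt{\log p/(nm)}+\log p/n$. They also treat small departures from constant blocks. Their lower bounds concern unrestricted procedures, so they do not show what is lost by comparing only two rows.

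In this article, we allow the entries of each block to vary and bound all shared-neighbor measures at once. We work with Gaussian data, weak correlations and a slowly growing number of modules. In this regime we locate the point at which the worst-case performance of these measures drops from perfect to no better than *PCor*. The bound covers every prespecified threshold and weight. The modules remain recoverable from the whole matrix, so the loss comes from reading few rows.

Several of the tools are borrowed. Moment matching and Hermite bias correction come from Lepski et al. (1999) and Cai and Low (2011); see also Wu and Yang (2020). Valiant (2015) used Chebyshev polynomials to widen gaps between correlations. The contrast between simple statistics and semidefinite programs is familiar from semirandom graphs (Feige and Kilian, 2001), and Theorem 3 adapts the argument of Guédon and Vershynin (2016). The new ingredient is a construction that hides almost all gene pairs at once, is positive definite, and absorbs the sampling error shared by all entries of a row.

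Section 2 gives the model and Section 3 the results. Section 4 describes the construction, and Section 5 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Model

### 2.1 Modules and local measures

We observe $n+1$ independent Gaussian profiles on $p$ genes with correlation matrix $W$. After centering, the data are equivalent to an $n\times p$ matrix with independent $N(0,W)$ rows and columns $X_1,\dots,X_p$. The Pearson correlations are
$$r_{uv}=\frac{X_u^TX_v}{|X_u||X_v|},\qquad R=(r_{uv}).$$

Let $\mathcal W$ be the set of correlation matrices whose genes split into $M$ modules, each of size between $p/(2M)$ and $2p/M$, such that for $u\ne v$
$$|W_{uv}|\le\delta\ \text{ between modules},\qquad \gamma\delta\le W_{uv}\le\Gamma\delta\ \text{ within modules}.\tag{1}$$

A similarity measure $S$ assigns a score $S_e$ to each pair $e$ of genes. Write $[a\succ b]=\mathbf 1\{a>b\}+\frac12\mathbf 1\{a=b\}$. As in Hu and Zhao (2016), we assess $S$ by
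$$\operatorname{AUC}(S,W)=\operatorname*{average}_{e\text{ within},\ f\text{ between}}\ \mathbb E_W[S_e\succ S_f].\tag{2}$$

We call $S$ **$L$-local** if each $S_e$ is a function of at most $L$ rows of $R$. These rows are chosen before seeing the data and include the two rows of $e$. The function is arbitrary and may depend on $e$ and on all class parameters. *PCor*, *CCor*, *mCCor* and *TOM* are 2-local for any prespecified thresholds, weights and powers.

Fix $\gamma>1$ and $A\ge1$. All limits are taken as $\delta\to0$ with
$$\delta^{-1}\le p\le\delta^{-A},\qquad M\to\infty,\qquad M=p^{o(1)},\qquad \gamma\le\Gamma=p^{o(1)}.\tag{3}$$
Theorems 1 and 2 also assume
$$n\ge\delta^{-3/2},\qquad s:=n\delta^2\to s_0\in[0,\infty).\tag{4}$$
These conditions allow $p\gg n$.

### 2.2 A Chebyshev measure

Take $\ell$ genes, called *anchors*, with sample correlation matrix $R_0$. For any other gene $u$, put
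$$z_u=R_0^{-1/2}(r_{au})_{a\le\ell},\qquad y_u=\frac{\sqrt n\,z_u}{\sqrt{1-|z_u|^2}}\in\mathbb R^\ell.\tag{5}$$
The anchors' rows of $R$ are determined by $R_0$ and the $y_u$.

Let $T_d$ be the Chebyshev polynomial of the smallest degree $d$ for which $T_d(\gamma)\ge8\sqrt M$. Write $T_d(\theta)=\sum_t\omega_t(\theta-1)^t$. All $\omega_t$ are nonnegative, since the zeros of $T_d$ are real and less than one. With $He_t$ the monic Hermite polynomials, define
$$h(y)=\sum_{t=0}^d\omega_t\,s^{-t/2}He_t(y-\sqrt s)-3.$$
Let $\psi(y)$ be $h$ evaluated at the point of $[-B,B]$ nearest to $y$, where $B=\sqrt{\log p}\,\log\log p$. Using $i$ and $j$ as the anchors, define the 2-local measure
$$\mathit{ChebCor}_{ij}=\frac1p\sum_{u\ne i,j}\psi(y_{u1})\,\psi(y_{u2}).$$

### 2.3 A measure using the entire matrix

Let $\hat Z$ maximize $\sum_{u,v}\{r_{uv}-(1+\gamma)\delta/2\}Z_{uv}$ over positive semidefinite matrices with unit diagonal and nonnegative entries. Put $\mathit{SDP}_{ij}=\hat Z_{ij}$.

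## 3. Theoretical Results

For $z>1$, define
$$I(z)=\frac{\log M\cdot\log\{(\log p)/s\}}{\operatorname{arccosh}(z)\,\log p}.$$
Let $\Phi$ be the standard normal distribution function.

**THEOREM 1.** *Assume (3) and (4), and fix $L\ge2$. Suppose that either*

*(a) $\Gamma=M^2$ and $\liminf I(\gamma)>1$, or*

*(b) $\Gamma=\gamma+2$ and $\liminf I(\sqrt{2L}\,(\gamma+1))>1$.*

*Then there are probability distributions $\Pi$ on $\mathcal W$ such that*
$$\sup_{S\ L\text{-local}}\mathbb E_{W\sim\Pi}\operatorname{AUC}(S,W)\to\Phi\big(\gamma\sqrt{s_0/2}\big),\qquad \mathbb E_{W\sim\Pi}\operatorname{AUC}(\mathit{PCor},W)\to\Phi\big(\gamma\sqrt{s_0/2}\big).$$

The constant in (a) cannot be improved.

**THEOREM 2.** *Assume (3), (4) and $\limsup I(\gamma)<1$. Then $\inf_{W\in\mathcal W}\operatorname{AUC}(\mathit{ChebCor},W)\to1$.*

Two special cases illustrate the threshold.

- If $s_0>0$ and $\Gamma=M^2$, it lies at $\log M=\operatorname{arccosh}(\gamma)\log p/\log\log p$. Subpolynomially many modules can therefore remove the whole benefit of shared neighbors, although each module has $p^{1-o(1)}$ genes.
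- If $\delta^{-3/2}\le n\le\delta^{-2+c}$ for a fixed $c>0$, then $I(z)\to\infty$ however slowly $M$ grows. The best local measure then has mean AUC tending to $1/2$, even with $\Gamma=\gamma+2$.

The restriction to local measures is essential.

**THEOREM 3.** *Assume (3) and $n\ge\delta^{-1-c}$ for a fixed $c>0$. Then $\inf_{W\in\mathcal W}\operatorname{AUC}(\mathit{SDP},W)\to1$.*

The entire matrix thus needs little more than the square root of the sample size needed by *PCor*. Our last result shows that larger samples do not rescue *CCor* itself.

**THEOREM 4.** *Assume (3), $\Gamma=\gamma+2$ and $n\ge\delta^{-3}$. There are distributions $\Pi$ on $\mathcal W$ under which the mean AUC of PCor tends to $1$ and that of CCor tends to $1/2$.*

## 4. An Example with Decoy Modules

The intuition is as follows. A few noisy rows reveal only low-order moments of the true correlations in those rows. A gene's module appears there as a mass $1/M$ at $\gamma\delta$. Up to degree $k$, this mass can be imitated by a signed measure on $[-\delta,\delta]$ of size about $T_k(\gamma)/M$. We let a vanishing fraction of the genes have randomly distributed between-module correlations, and this randomness covers the imitation.

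Put $\ell=2L$. The two cases of Theorem 1 use the following parameters.

| Case | $J$ | $\alpha$ | $\lambda$ | $\Gamma$ | $\gamma_*$ |
|---|---|---|---|---|---|
| (a) | $D$ | $1/M$ | $1$ | $M^2$ | $\gamma$ |
| (b) | $1$ | $1$ | $\ell^{-1/2}$ | $\gamma+2$ | $\sqrt\ell(\gamma+1)$ |

Here $Q=\lceil\log M\rceil$ and $D=\lceil M/Q\rceil$. Fix $\epsilon\in(0,1)$ with $(1-\epsilon)\liminf I(\gamma_*)>1$, and set
$$k=\Big\lfloor\frac{(1-\epsilon)\log M}{\operatorname{arccosh}\gamma_*}\Big\rfloor,\qquad \kappa=\frac{\ell\lambda^2J}{\alpha}.$$
In both cases $\gamma+2\kappa\le\Gamma$ for large $M$.

**Random densities.** Let $\mathcal J$ be the set of multi-indices $j\in\mathbb N_0^\ell$ with $1\le\sum_aj_a\le k$, and let $N=|\mathcal J|\le(k+1)^\ell$. Write $T_j(b)=\prod_aT_{j_a}(b_a)$. Let $\nu$ be the product arcsine law on $[-1,1]^\ell$. Under $\nu$, the $T_j$ are orthogonal to each other and to constants, with squared norms at least $2^{-\ell}$. For $\xi\in\Xi=[-1/N,1/N]^{\mathcal J}$,
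$$\nu_\xi=\Big(1+\sum_{j\in\mathcal J}\xi_jT_j\Big)\nu$$
is therefore a probability measure. Call $1,\dots,Q$ *colors*. For every ordered $\ell$-tuple $\tau$ of distinct colors, draw $\xi^\tau$ independently and uniformly from $\Xi$.

**Labels.** Given these vectors, label the genes independently. Gene $u$ receives a uniform module $g_u\in\{1,\dots,M\}$.

- If $g_u>D$, the gene is *ordinary* and receives a uniform color $c_u$.
- If $g_u\le D$, it is a *decoy* and receives a uniform tuple $\tau_u$ and a vector $b_u\sim\nu_{\xi^{\tau_u}}$.

**Expression levels.** Let $Z_g$, $F_{i,c}$ and $\varepsilon_u$ be independent $N(0,I_n)$ vectors. Put
$$V_u=\begin{cases}\sqrt\gamma\,Z_{g_u}+\sqrt{\alpha/J}\,\sum_{i=1}^JF_{i,c_u}+V_u', & u\text{ ordinary},\\[3pt] \sqrt{\gamma+\kappa}\,Z_{g_u}+\lambda\sqrt{J/\alpha}\,\sum_{a=1}^\ell b_{ua}F_{\min(g_u,J),\,\tau_{ua}}+V_u', & u\text{ a decoy}.\end{cases}$$
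Here $V'_u$ is independent Gaussian noise that brings the covariance of $V_u$ up to $\Gamma I_n$. Finally, let
$$X_u=\sqrt\delta\,V_u+\sigma\varepsilon_u,\qquad\sigma^2=1-\Gamma\delta.$$

Given the labels, this is a Gaussian sample from a correlation matrix $W$. Its off-diagonal entries are as follows.

| Pair $u,v$ | $W_{uv}/\delta$ |
|---|---|
| both ordinary | $\gamma\mathbf 1\{g_u=g_v\}+\alpha\mathbf 1\{c_u=c_v\}$ |
| $u$ ordinary, $v$ a decoy | $\lambda\sum_ab_{va}\mathbf 1\{\tau_{va}=c_u\}\in[-1,1]$ |
| decoys in one module | in $[\gamma,\gamma+2\kappa]$ |
| decoys in different modules | $0$ in case (a); in $[-1,1]$ in case (b) |

Thus (1) holds. By Chernoff's bound, all module sizes are $(1+o(1))p/M$ outside an event of probability $o(1/p)$. We take $\Pi$ to be the law of $W$ conditioned on $W\in\mathcal W$.

## 5. Discussion

Higher correlation within modules than between them is not enough to make shared neighbors useful. Above the threshold, no prespecified threshold or weight for *mCCor*, and no fixed bounded panel of reference genes, improves on *PCor* in our example. Below it, a suitable transform of the two rows is enough.

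The results have several limitations. First, they are asymptotic and worst-case, and we make no claim about particular data sets. Second, the exact constant is proved for $\Gamma=M^2$. For $\Gamma=\gamma+2$, the two bounds on $\log M$ differ by a constant factor. Third, Theorems 1 and 2 do not cover $n<\delta^{-3/2}$. Fourth, *ChebCor* uses $\delta$, $\gamma$ and $M$, and *SDP* uses $\delta$ and $\gamma$.

Finally, the lower bound does not cover measures that use many rows or use statistics other than Pearson correlations. Examples are partial correlation, higher-order overlap (Yip and Horvath, 2007), and thresholds tuned on the entire matrix.

## Supplementary Materials

### Appendix A. Preliminaries

Constants $c,C>0$ may depend on the fixed parameters. We write $\zeta$ for a standard normal variable or vector. An event is *overwhelming* if its complement has probability smaller than every fixed power of $1/p$.

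We use Bernstein's inequality in the following form. An average of $n$ i.i.d. products of two centered, jointly Gaussian variables with variances at most one is within $n^{-1/2}\log p$ of its mean, with probability at least $1-2e^{-c\log^2p}$. This holds when $\log p\le\sqrt n$.

For real $x$ and integers $m,t\ge0$,
$$|T_m^{(t)}(x)|\le m^{2t}\max\{1,|T_m(x)|\},\qquad |T_m(x)|\le e^{m\operatorname{arccosh}\max(1,|x|)}.\tag{6}$$
On $[-1,1]$, the first bound is Markov's polynomial inequality applied $t$ times. For $x\ge1$, the ratio $T_m^{(t)}/T_m$ is $t!$ times an elementary symmetric function of the reciprocal distances to the zeros, so it is nonincreasing. Parity handles $x\le-1$. The second bound follows from $T_m(\cosh z)=\cosh mz$.

The zeros of $He_t$ lie in $[-2\sqrt t,2\sqrt t]$, and $\mathbb E\,He_t(m+\zeta)=m^t$. Under (3) and (4),
$$\log n\asymp\log p,\qquad\delta=O(n^{-1/2}),\qquad s\ge n^{-1/3},\qquad n\delta\ge n^{1/3}.\tag{7}$$

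Let $x$ be the $n\times\ell$ matrix of anchor columns, and let $\hat x$ have the same columns normalized to length one. Then $U=\hat xR_0^{-1/2}$ has orthonormal columns, and (5) becomes
$$y_u=q_uU^TX_u,\qquad q_u=\frac{\sqrt n}{|(I_n-UU^T)X_u|}.\tag{8}$$

**LEMMA 1.** *Assume (3) and (4), and let all off-diagonal entries of $W$ be at most $\Gamma\delta$ in absolute value. Then $X_u=x\beta_u+\eta_u$, where the matrix $\eta$ is independent of $x$ and has independent $N(0,\Omega)$ rows, and*
$$\beta_{ua}=W_{au}+O(\Gamma^2\delta^2),\qquad\Omega_{uv}=W_{uv}+O(\Gamma^2\delta^2).$$
*Given $x$, the rows of $U^T\eta$ are independent $N(0,\Omega)$ vectors, independent of all $q_u$. With overwhelming probability, $R_0-I_\ell$, all $|X_a|^2/n-1$ and all $q_u^2-1$ are $O(n^{-1/2}p^{o(1)})$.*

*Proof.* Apply Gaussian regression. The anchors' population correlation matrix has inverse $I_\ell+O(\Gamma\delta)$, which gives $\beta$ and $\Omega$. Orthogonal projections of $\eta$ are independent, and $(I_n-UU^T)X_u=(I_n-UU^T)\eta_u$. In particular, $n/q_u^2\sim\Omega_{uu}\chi^2_{n-\ell}$. Bernstein's inequality and (7) give the last claim. ∎

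The next lemma is a standard moment-matching bound.

**LEMMA 2.** *Let $\mu,\mu'$ be probability measures on the centered ball of radius $\rho$ in $\mathbb R^\ell$. Suppose that their moments agree up to total degree $k$ and that $\mu'(\{0\})\ge1/2$. Then*
$$\chi^2\big(\mu*N(0,I_\ell)\,\|\,\mu'*N(0,I_\ell)\big)\le8e^{\rho^2}\{e\rho^2/(k+1)\}^{k+1}.$$

*Proof.* The second mixture has density at least half the standard normal density. The divergence is therefore at most
$$2\iint e^{\langle a,b\rangle}\,d(\mu-\mu')(a)\,d(\mu-\mu')(b).$$
Expand the exponential. Terms of order $t\le k$ vanish, and the double integral of each later term is at most $4\rho^{2t}/t!$. Summing over $t>k$ gives the bound. ∎

### Appendix B. Proof of Theorem 1

We work with the unconditioned construction of Section 4. Note that $k$, $N$ and $Q$ are bounded by fixed powers of $\log M$.

Let genes $1,\dots,\ell$ be the anchors. Condition on their modules, and on their being ordinary with distinct colors. Write $\tau^*$ for their tuple of colors and $\xi=\xi^{\tau^*}$. Let $\mathcal F$ consist of $x$, $\tau^*$, all $F_{i,c}$, the $Z_g$ with $g\le D$, and the $\xi^\tau$ with $\tau\ne\tau^*$.

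**LEMMA 3.** *There is a Markov kernel $P^0$, not depending on the anchors' modules, with the following property. Replacing $(y_u)_{u>\ell}$ by a draw from $P^0(\mathcal F,\cdot)$ changes the joint law of $\mathcal F$ and $(y_u)$ by $o(1)$ in total variation, uniformly in those modules.*

*Proof.* **Step 1: reduction to a location mixture.** By (8),
$$y_u=q_u\sqrt\delta\,U^TV_u+q_u\sigma U^T\varepsilon_u.$$
The vectors $U^T\varepsilon_u$ are independent and standard normal. They are independent of $\mathcal F$, the labels, and all $V_u$ and $q_u$.

Put $\sigma_0^2=1-n^{-2/5}$. Without changing the joint law, we may write
$$y_u=\lambda\sqrt s\,\theta_u+\min(q_u\sigma,\sigma_0)\,\zeta_u,\qquad \theta_u=\frac{q_u\sqrt\delta\,U^TV_u+(q_u^2\sigma^2-\sigma_0^2)_+^{1/2}\zeta'_u}{\lambda\sqrt s},$$
with new independent standard normal vectors $\zeta_u,\zeta'_u$. By Lemma 1, the event that $0\le q_u^2\sigma^2-\sigma_0^2\le2n^{-2/5}$ for all $u$ is overwhelming.

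Let $w_u=(W_{au})_{a\le\ell}/(\lambda\delta)$, so that $\|w_u\|_\infty\le\gamma_*+1/M$. Given the labels, $X_a^TV_u/(\lambda n\sqrt\delta)$ has mean $w_{ua}$. With overwhelming probability, it differs from this mean by at most $C\sqrt{\Gamma/(n\delta)}\log p$.

Lemma 1 and (7) then show that the first term of $\theta_u$ is $w_u+O(n^{-1/6}p^{o(1)})$. The second term is $O(n^{-1/5+1/6}\log p)$ with overwhelming probability. Both errors are $o(1/M)$.

Define $\tilde\theta_u=\theta_u$ if $\|\theta_u-w_u\|_\infty\le1/M$, and $\tilde\theta_u=w_u$ otherwise. At a cost of $o(1)$ in total variation, we may replace every $y_u$ by
$$\tilde y_u=\lambda\sqrt s\,\tilde\theta_u+\sigma_0\zeta_u.\tag{9}$$

**Step 2: a reference mixture.** Condition on $\mathcal F$ and on all remaining $Z_g$. The vector $\xi$ is still uniform on $\Xi$. Given $\xi$ as well, the $\tilde\theta_u$ are i.i.d., since each depends only on the fixed quantities and on the label and noise of gene $u$.

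Split their law by gene type into two subprobability measures:
$$\mu_\xi=\mu_{\rm ord}+\mu_{\rm dec}(\xi).$$
The first does not depend on $\xi$. The second depends only on $\mathcal F$ and $\xi$, because decoys do not load on the factors of ordinary modules.

For an ordinary gene, let $w_u^0=(\alpha/\lambda)(\mathbf 1\{c_u=\tau^*_a\})_{a\le\ell}$. Let $\mu^0_{\rm ord}$ be the corresponding subprobability law, and set
$$\mu^0_\xi=\mu^0_{\rm ord}+\mu_{\rm dec}(\xi).$$
This measure has mass at least $(1-D/M)(1-\ell/Q)\ge1/2$ at zero.

Define $P^0$ by drawing $\xi$ uniformly from $\Xi$, drawing the $\tilde\theta_u$ independently from $\mu_\xi^0$, and applying (9). This kernel depends only on $\mathcal F$.

**Step 3: exact moment matching.** All these measures are supported on the cube $\|z\|_\infty\le\gamma_*+2/M$. By (6) and the choice of $k$, on this cube and for $j\in\mathcal J$,
$$|T_j(z)|\le2M^{1-\epsilon},\qquad|T_j(z)-T_j(z')|\le2k^2M^{1-\epsilon}\|z-z'\|_\infty.\tag{10}$$

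An ordinary gene has $w_u=w_u^0$ unless it shares a module with an anchor, which has probability at most $\ell/M$. Hence $\Lambda_j=\int T_j\,d(\mu_{\rm ord}-\mu^0_{\rm ord})$ satisfies
$$|\Lambda_j|\le(2k^2+4\ell)M^{-\epsilon}.$$

A gene is a decoy with tuple $\tau^*$ with probability $\pi_*\ge Q^{-\ell-1}$, and in that case $w_u=b_u$. Consequently $\int T_j\,d\mu_{\rm dec}(\xi)$ equals $\pi_*(H\xi)_j$ plus a term free of $\xi$, where
$$H_{jj'}=\int\mathbb E\{T_j(\tilde\theta_u)\mid u\text{ a decoy},\ \tau_u=\tau^*,\ b_u=b\}\,T_{j'}(b)\,\nu(db).$$

By (10), each entry of $H$ is within $2k^2M^{-\epsilon}$ of $\int T_jT_{j'}\,d\nu$. The latter matrix is diagonal, with diagonal entries at least $2^{-\ell}$. Since $Nk^2M^{-\epsilon}\to0$, the matrix $H$ is eventually invertible, with $\|H^{-1}\|_{\infty\to\infty}\le2^{\ell+1}$.

Put $\Delta=\pi_*^{-1}H^{-1}\Lambda$. This vector does not depend on $\xi$, and $\|\Delta\|_\infty\le M^{-\epsilon+o(1)}$. The $T_j$ and the constants span the polynomials of total degree at most $k$. So, whenever $\xi+\Delta\in\Xi$, the measures $\mu_\xi$ and $\mu^0_{\xi+\Delta}$ have the same moments up to degree $k$.

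**Step 4: comparison.** The laws of $\xi$ and $\xi+\Delta$ differ by at most $N^2\|\Delta\|_\infty/2=o(1)$ in total variation.

When $\xi+\Delta\in\Xi$, apply Lemma 2 to $\tilde y_u/\sigma_0$, with $\rho^2=Cs$. The logarithm of the resulting bound is
$$O(1)-(k+1)\log\frac{\log p}{s}+(k+1)\log\frac{eC\log p}{k+1}.$$
The last term is $o(\log p)$, because $k=o(\log p)$. The middle term is at most $-(1-\epsilon)I(\gamma_*)\log p$. The divergence for one gene is therefore $o(1/p)$, and the two product laws are within $o(1)$ in total variation.

These bounds are uniform in the quantities conditioned on. Integrating over $\xi$, and then over the remaining $Z_g$, proves the lemma. ∎

**From anchors to AUC.** For two disjoint pairs $e,f$, choose $\ell$ anchors that include all rows used by $S_e$ and $S_f$. Let $E_{e,f}$ be the event that the anchors are ordinary, have distinct colors, and have distinct modules except that the two genes of $e$ share one. Use the same anchors to define $E_{f,e}$.

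Then $\mathbb P(E_{e,f})=(1-o(1))/M$. This event is contained in the event that $e$ is a within-module pair and $f$ is a between-module pair, which has probability at most $1/M$.

Outside an event of probability $o(1/p)$, the average (2) has $(1+o(1))\binom p2^2/M$ terms. Only $O(p^3)=o(p^4/M)$ terms have $e\cap f\ne\emptyset$. Thus, uniformly in $S$,
$$\mathbb E_\Pi\operatorname{AUC}(S,W)=\operatorname*{average}_{e\cap f=\emptyset}\ \mathbb E\big([S_e\succ S_f]\mid E_{e,f}\big)+o(1).\tag{11}$$
This identity does not use (4).

The scores $S_e,S_f$ are functions of $x$ and $(y_u)$. By Lemma 3, the terms of (11) for $(e,f)$ and $(f,e)$ sum to at most $1+\mathrm{TV}+o(1)$. Here $\mathrm{TV}$ is the total variation distance between the laws of $\mathcal F$ under $E_{e,f}$ and under $E_{f,e}$.

To compute it, take $e=\{1,2\}$ and $f=\{3,4\}$. Subtract the known $F$-terms from $x$ and divide by $\sqrt{1-\alpha\delta}$. The result is independent of the other components of $\mathcal F$, whose law is the same under both events. Its rows are i.i.d. Gaussian with unit variances and one nonzero correlation, $\rho=\gamma\delta/(1-\alpha\delta)$, located at $e$ or at $f$.

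The log likelihood ratio is the sum over rows of
$$\frac{2\rho(z_1z_2-z_3z_4)-\rho^2(z_1^2+z_2^2-z_3^2-z_4^2)}{2(1-\rho^2)}.$$
Under $E_{e,f}$, each term has mean $(1+o(1))\rho^2$, variance $(2+o(1))\rho^2$ and third absolute moment $O(\rho^3)$. By Lyapunov's theorem, the sum is positive with probability tending to $\Phi(\gamma\sqrt{s_0/2})$. By symmetry, $\mathrm{TV}\to2\Phi(\gamma\sqrt{s_0/2})-1$. This proves the upper bound for all $L$-local measures.

Under $E_{e,f}$, we have $W_{12}=\gamma\delta$, and all other correlations among genes $1,\dots,4$ vanish. Hence $\sqrt n(r_{12}-r_{34})$ converges in law to $N(\gamma\sqrt{s_0},2)$. By (11), *PCor* attains the bound. ∎

### Appendix C. Proof of Theorem 2

Write $I=I(\gamma)$ and $G=T_d-3$, so that $\mathbb E\,h(m+\zeta)=G(m/\sqrt s)$. We have
$$d=(1+o(1))\frac{\log M}{2\operatorname{arccosh}\gamma}=O\Big(\frac{\log p}{\log\log p}\Big),$$
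where the last bound uses $I<1$ and $s=O(1)$.

The location of the Hermite zeros and $\omega_t\ge0$ give, for all $y$,
$$|h(y)+3|\le T_d\Big(2+\frac{|y|+2\sqrt d}{\sqrt s}\Big)\le\Big\{\frac{C(|y|+B)}{\sqrt s}\Big\}^d.\tag{12}$$
For $y\ge\sqrt s+2\sqrt d$, they also give
$$h(y)+3\ge T_d\big((y-2\sqrt d)/\sqrt s\big).\tag{13}$$
It follows from (12) that
$$\sup|\psi|\le p^{I/4+o(1)},\qquad|h(y)|\le p\,e^{d|y|/B}.\tag{14}$$

Call $m$ *low* if $|m|/\sqrt s\le1+1/M$, and *high* if $m/\sqrt s\ge\gamma-1/M$. Put $\psi_t=\mathbb E\{\psi(m+v\zeta)He_t(\zeta)\}$.

**LEMMA 4.** *The following hold uniformly over $v>0$ with $|v^2-1|\le n^{-2/5}$. For low $m$, $\psi_0\in[-5,-1]$. For high $m$, $\psi_0\ge(8-o(1))\sqrt M$. In both cases, $|\psi_t|\le p^{o(1)}s^{-t/2}|\psi_0|$ for each fixed $t$.*

*Proof.* First let $|m|\le B/2$. Then $\psi$ and $h$ agree at $m+v\zeta$ unless $|\zeta|\ge B/3$. By (14) and $d\le\log p=o(B^2)$, replacing $\psi$ by $h$ changes $\psi_t$ by at most $e^{-cB^2}$. This is smaller than every power of $1/p$.

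With $\theta=m/\sqrt s$, Gaussian integration by parts and the heat expansion of a polynomial give
$$\mathbb E\{h(m+v\zeta)He_t(\zeta)\}=v^ts^{-t/2}\sum_{i\ge0}\frac1{i!}\Big(\frac{v^2-1}{2s}\Big)^iG^{(t+2i)}(\theta).$$
By (6), $|T_d(\theta)|\le1+o(1)$ for low $m$. For high $m$, $T_d(\theta)\ge T_d(\gamma-1/M)\ge(8-o(1))\sqrt M$. In both cases, (6) gives $|G^{(t)}(\theta)|\le2d^{2t}|G(\theta)|$ for all $t$.

By (7), $d^4|v^2-1|/s\le d^4n^{-1/15}\to0$. Therefore $\psi_0=(1+o(1))G(\theta)$ and $|\psi_t|\le3d^{2t}s^{-t/2}|\psi_0|$. All three claims follow in this case.

Now let $m>B/2$, which is high. On $|\zeta|\le B/5$, the clipped argument is at least $B/4$. So (13) gives $\psi(m+v\zeta)\ge T_d(\gamma)-3>0$. On the same event, $|He_t(\zeta)|\le B^t$. The complement contributes at most $e^{-cB^2}$. Thus $\psi_0\ge(8-o(1))\sqrt M$ and $|\psi_t|\le2B^t\psi_0$. This suffices because $s=O(1)$. ∎

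Fix $W\in\mathcal W$ and a pair $i,j$ as anchors. Condition on $x$ and all $q_u$, within the overwhelming event of Lemma 1. Then
$$y_{ua}=m_{ua}+v_u\zeta_{ua},\qquad m_u=q_uU^Tx\beta_u,\qquad v_u^2=q_u^2\Omega_{uu}.$$
The Gaussian families $(\zeta_{u1})_u$ and $(\zeta_{u2})_u$ are independent. Within each, the correlations satisfy $|\rho_{uu'}|\le2\Gamma\delta$ for $u\ne u'$.

Since $U^Tx=R_0^{1/2}\operatorname{diag}(|X_i|,|X_j|)$, Lemma 1 gives
$$m_{ua}/\sqrt s=W_{au}/\delta+o(1/M),\qquad|v_u^2-1|\le n^{-2/5}.$$
So $m_{ua}$ is high if $u$ shares a module with anchor $a$, and low otherwise.

For $u\ne u'$, Mehler's formula states that
$$\mathbb E\{\psi(y_{ua})\psi(y_{u'a})\}=\sum_{t\ge0}\rho_{uu'}^t\psi_t\psi_t'/t!,$$
where primes refer to gene $u'$. Put $t_0=\lceil2A\rceil$. By Lemma 4 and $\delta/s\le n^{-1/3}$, the terms with $1\le t<t_0$ total $O(p^{-c})|\psi_0\psi'_0|$. By Cauchy–Schwarz and Parseval, the later terms total at most $(2\Gamma\delta)^{t_0}\sup\psi^2\le p^{-1}$. Since $|\psi_0|,|\psi'_0|\ge1$, the sum is $\psi_0\psi_0'(1+O(p^{-c}))$.

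Let $Y_u=\psi(y_{u1})\psi(y_{u2})$ and $\bar Y=p^{-1}\sum_u|\mathbb EY_u|$. Independence of the two coordinates and (14) yield
$$\operatorname{Var}(\mathit{ChebCor}_{ij})\le p^{I-1+o(1)}+O(p^{-c})\bar Y^2=o(1+\bar Y^2).\tag{15}$$

If $i,j$ share a module, every $\mathbb EY_u$ is positive. At least $p/(2M)-2$ of them are at least $(64-o(1))M$. The mean score is thus $\bar Y\ge32-o(1)$.

If $i,j$ do not share a module, $\mathbb EY_u$ is negative for genes in their two modules and lies in $[1,25]$ otherwise. Let $\bar Y_-$ be the contribution of the negative terms to $\bar Y$. The mean score is at most $25-\bar Y_-$, and $\bar Y\le25+\bar Y_-$.

By (15) and Chebyshev's inequality, the score exceeds $28$ with probability $1-o(1)$ in the first case and $o(1)$ in the second. These bounds are uniform in $W$ and the pair, which proves the theorem. ∎

### Appendix D. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $Z^*$ be the matrix indicating a common module. It is feasible, and every feasible matrix has nuclear norm $p$ and entries in $[0,1]$. Optimality of $\hat Z$ and (1) give
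$$\frac{(\gamma-1)\delta}{2}\sum_{u,v}|\hat Z_{uv}-Z^*_{uv}|\le\langle R-W,\hat Z-Z^*\rangle\le2p\|R-W\|,\tag{16}$$
where $\|\cdot\|$ is the operator norm.

For a centered Gaussian sample with sample covariance $\hat\Sigma$, Koltchinskii and Lounici (2017) prove that
$$\mathbb E\|\hat\Sigma-W\|\le C\Big\{\sqrt{\|W\|\operatorname{tr}(W)/n}+\operatorname{tr}(W)/n\Big\}.$$
Here $\operatorname{tr}W=p$, $\|W\|\le2p\Gamma\delta$ and $n\delta\ge p^{c/A}$, so the bound is $o(p\delta/M)$. By Bernstein's inequality for the diagonal of $\hat\Sigma$, with overwhelming probability
$$\|R-W\|\le2\|\hat\Sigma-W\|+C\|W\|n^{-1/2}\log p.$$
The last term is also $o(p\delta/M)$.

By (16), with probability tending to one, only $o(p^2/M)$ pairs have $|\hat Z_{uv}-Z^*_{uv}|\ge1/2$. There are at least of order $p^2/M$ within-module pairs and of order $p^2$ between-module pairs. Hence the AUC tends to one uniformly. ∎

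*Proof of Theorem 4.* Use case (b) of Section 4 with $\ell=4$ and $\epsilon=1/2$. Since $n\ge\delta^{-3}$, Bernstein's inequality gives $\max_{u,v}|r_{uv}-W_{uv}|=o(\delta/M)$ with overwhelming probability. On this event, *PCor* orders all comparisons correctly.

For *CCor*, use (11) with $e=\{1,2\}$ and $f=\{3,4\}$, and condition on $E_{e,f}$ and $\tau^*$. Given all $\xi^\tau$, consider the random vector that equals $w_u^0$ for an ordinary gene and $w_u$ for a decoy. Let $\rho_{12}$ and $\rho_{34}$ be the correlations between its indicated coordinates.

Its variances are bounded above. They are at least $\pi_*/4$, because each coordinate has variance at least $1/4$ under every $\nu_\xi$. By Hoeffding's inequality, with overwhelming probability its first and second moments are within $O(1/M)$ of the empirical moments of $(r_{au}/(\lambda\delta))_{a\le4}$. Hence
$$\mathit{CCor}_{12}-\mathit{CCor}_{34}=\rho_{12}-\rho_{34}+O\big(1/(\pi_*M)\big).$$

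Exchanging the colors $\tau_1^*,\tau_2^*$ with $\tau_3^*,\tau_4^*$ permutes the i.i.d. family $(\xi^\tau)$. So $\rho_{12}-\rho_{34}$ has a symmetric law.

Among the first and second moments, the coefficient $\xi^{\tau^*}_{(1,1,0,0)}$ affects only the cross moment of coordinates 1 and 2, with slope $\pi_*/4$. Given all other coefficients, $\rho_{12}-\rho_{34}$ therefore has a density bounded by $CN/\pi_*$. The error term changes its sign with probability $O(N/(\pi_*^2M))+o(1)=o(1)$. Every term of (11) thus tends to $1/2$. ∎
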